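# Sharp fidelity bounds for the estimation of mixed states from any number of copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagan, Ballester, Gill, Monras and Muñoz-Tapia showed that the best mean fidelity for estimating a qubit from $N$ copies is $1-(3+2\langle r\rangle)/(4N)+o(1/N)$, where $\langle r\rangle$ is the mean Bloch length under an isotropic prior. We remove both the prior and the remainder. An explicit scheme has mean fidelity at least $1-(3+2r)/(4N)$ for every $N$ and every qubit state of Bloch length $r$. In dimension $d$ we obtain the bound $1-(d-1)(2d+1)/(4N)$, again for all $N$ and all states, together with its analogue for states of bounded rank. None of these coefficients can be reduced.

## I. INTRODUCTION

An asymptotic formula for the accuracy of state estimation is useful only once one knows how many copies it needs to become valid. For mixed states this is a delicate matter. The usual expansions break down near degenerate spectra and near the boundary of the state space, and an unknown state may lie in either region.

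For pure states the optimal mean fidelity is known exactly [1]. For mixed qubits, following Vidal *et al.* [2], Bagan *et al.* [3] obtained the optimal measurement for isotropic priors and the expansion

$$F=1-\frac{3+2\langle r\rangle}{4N}+o(1/N).\tag{1.1}$$

Here $3+2r$ is the Holevo bound. It can be attained asymptotically at interior states [4,5], and its average gives a general asymptotic bound on the Bayesian risk [6]. For the worst case over all qubit states, Acharya and Guţă [7] placed the asymptotic coefficient of $1/N$ between $5/4$ and $3/2$ and asked for its value.

Guarantees at finite $N$ come from the study of sample complexity. For states of rank at most $R$ in dimension $d$, the optimal infidelity is of order $Rd/N$ [8–11]. The best explicit bound we know of follows from the reduction to pure states in Ref. [11]. It is $(Rd-1)/(N+Rd)$, or $3/(N+4)$ for qubits.

In this paper we show that the optimal asymptotic coefficients already hold at every finite $N$. Let $F_N(\rho)$ be the fidelity averaged over the outcomes only, at a fixed state $\rho$. For qubits we keep the measurement of Ref. [3] and give a guess for which

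$$F_N(\rho)\ \ge\ 1-\frac{3+2r}{4N}\qquad\text{for all }N\ge1\text{ and all }\rho .\tag{1.2}$$

Averaging gives (1.1) as an inequality without remainder, for any prior, isotropic or not. For $d\ge2$ and $1\le R\le d$ we give a scheme with

$$F_N(\rho)\ \ge\ 1-\frac{C_{d,R}}{N},\qquad C_{d,R}=R(d-R)+\frac{(R-1)(2R+1)}4,\tag{1.3}$$

for all $N\ge1$ and all $\rho$ of rank at most $R$. We also prove that both coefficients are optimal.

Our measurement is Keyl's [12]. The guess uses shifted square roots of counts, as in Anscombe's transformation [13], with special values at the smallest counts. The latter device was used by Braess and Sauer [14] for the Kullback–Leibler loss.

Section II describes the scheme. Section III proves (1.2) and (1.3), and Sec. IV their optimality. We conclude in Sec. V. The scalar inequalities used along the way are proved in the appendices.

## II. PRELIMINARIES

The fidelity is $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Our schemes depend only on $N$, $d$ and $R$, and $F_N$ is continuous in $\rho$. We may therefore assume that $\rho$ has rank exactly $R$.

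The irreducible blocks of $\rho^{\otimes N}$ are labelled by partitions $\lambda$ of $N$, and only those with at most $R$ rows are nonzero. Put $\ell_i=\lambda_i+d-i$ and $V(\ell)=\prod_{i<j}(\ell_i-\ell_j)$. The block $\lambda$ has dimension $d_\lambda=V(\ell)/\prod_i(i-1)!$ and multiplicity $n_\lambda=N!\,V(\ell)/\prod_i\ell_i!$. Keyl's measurement finds $\lambda$ and then performs the covariant POVM seeded by the highest weight vector, with outcome $U\in \mathrm U(d)$.

For almost every $U$ we can write $U^\dagger\rho U=\Lambda\Lambda^\dagger$, with $\Lambda$ lower triangular, its last $d-R$ columns zero, and $\theta_i=\Lambda_{ii}>0$ for $i\le R$. The leading principal minors are $\theta_1^2\cdots\theta_i^2$. The outcome density with respect to Haar measure [12] thus reads

$$p_N(\ell,U)=n_\lambda d_\lambda\prod_{i\le R}\theta_i^{2\lambda_i}=\frac{N!\,V(\ell)^2}{\prod_i\ell_i!\,(i-1)!}\prod_{i\le R}\theta_i^{2\lambda_i}.\tag{2.1}$$

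We write $\mathbb E_N$ for the corresponding expectation.

Let $\tau_i=V(\ell-e_i)/V(\ell)$, where $e_i$ is the $i$th unit vector. Then $\tau_i\ge0$ and $\tau_d\ge1$. Expanding the identity $\prod_j[1-(\zeta-\ell_j)^{-1}]=1-\sum_i\tau_i/(\zeta-\ell_i)$ at $\zeta=\infty$ gives

$$\sum_i\tau_i=d,\qquad\sum_i\ell_i\tau_i=N.\tag{2.2}$$

For a function $\phi\ge0$ of $\ell$ we have

$$(N+1)\,\mathbb E_N\,\phi(\ell)=\mathbb E_{N+1}\sum_i\ell_i\tau_i\,\phi(\ell-e_i),\tag{2.3}$$

$$(N+1)\,\mathbb E_N\,[\theta_i^2\phi(\ell)]\ge\mathbb E_{N+1}\,[\ell_i\tau_i^2\,\phi(\ell-e_i)].\tag{2.4}$$

The first relation is Pieri's rule with $\operatorname{tr}\rho=1$. The second follows from (2.1) by shifting $\ell_i$ and dropping the nonnegative terms for which $\lambda+e_i$ is not a partition.

To specify the guess we need two sequences. The first is $\gamma_s=\Gamma(s+1)/\Gamma(s+\frac12)$. The second is

$$(\delta_0,\dots,\delta_4)=(0.5,\ 1.319,\ 1.5,\ 1.845,\ 2.113),\qquad\delta_k=\sqrt{k+0.41}\quad(k\ge5).$$

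We set $\eta_k=\delta_k^2-k-\frac14$ and $G_k=2k+\eta_k$. Thus $\eta_0=0$, $0\le\eta_k<\frac12$, and $\eta_k=0.16$ for $k\ge5$. The guess is

$$\sigma=D^{-1}\,U\operatorname{diag}(s_1^2,\dots,s_R^2,0,\dots,0)\,U^\dagger,\qquad D=\sum_{i\le R}s_i^2,$$

with the following choices.

- If $d=R=2$, take $s_i=\gamma_{\ell_i}$ for $N\le26$ and $s_i=\delta_{\ell_i}$ for $N\ge27$.
- In all other cases take $s_i=\sqrt{\ell_i+1/4}$ for $i<d$. If $R=d$, take also $s_d=\delta_{\ell_d}$.

Since the trace norm of $\operatorname{diag}(s)\Lambda$ is at least its trace, and $\operatorname{tr}\Lambda\Lambda^\dagger=1$,

$$Df(\rho,\sigma)\ge\Big(\sum_{i\le R} s_i\theta_i\Big)^2,\qquad\sum_{i\le R}\theta_i^2\le1.\tag{2.5}$$

We shall compare $\delta_k$ with $\tilde\delta_k=\gamma_k[1+0.08/(k+\frac12)]$. The differences at small $k$ are collected in the polynomial $\Pi(x)=\sum_{j=0}^9c_jx^j$, where

$$c_{2k}=\frac{0.16-\eta_k}{k!},\qquad c_{2k+1}=\frac{2(\delta_k-\tilde\delta_k)}{k!}\qquad(k\le4).$$

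Finally, let $y(x)=e^{x^2}\operatorname{erfc}x$ and $B(x)=-xy'(x)-0.16\,y(x)$. Appendix A proves

$$s+\tfrac14\le\gamma_s^2\le s+\tfrac14+\frac1{32s+8}\quad(s\ge0),\qquad\tilde\delta_k\le\delta_k\quad(k\ge5),\tag{2.6}$$

$$B(x)+\Pi(x)\ge0\qquad(x\ge0).\tag{2.7}$$

## III. FINITE NUMBER OF COPIES

### A. Qubit states

Let $q=(1+r)/2$ and $p=(1-r)/2>0$ be the eigenvalues of $\rho$, and put $z=pq$ and $x=\sqrt{p/q}$. Our aim is to show that $N(1-F_N)\le\frac14+q$.

Write $\ell=(m,k)$, $n=m+k=N+1$ and $g=m-k$. In the notation of Ref. [3], $g=2j+1$, and $U$ defines a direction $\vec\mu$ with $\theta_1^2=(1+\vec r\cdot\vec\mu)/2\le q$. The probability of $k$ is

$$P_k=\frac gn\binom nk z^kh_g,\qquad h_L=\sum_{i=0}^{L-1}q^{L-1-i}p^i .\tag{3.1}$$

For qubits $f=\operatorname{tr}\rho\sigma+2\sqrt{\det\rho\det\sigma}$, so

$$D(1-f)=s_1^2(1-\theta_1^2)+s_2^2\theta_1^2-2\sqrt z\,s_1s_2 .$$

The first moment of $(j+1)\vec\mu$ under the spin coherent POVM is the spin operator $\vec J$. Hence $\mathbb E_N[(j+1)\vec\mu]=N\vec r/2$, which gives $\mathbb E_N[m-(g+1)\theta_1^2]=2Nz$. Write $s_i^2=\ell_i+\frac14+\epsilon_i$. After this identity is used, $\theta_1^2$ remains with the positive coefficient $1+\epsilon_2-\epsilon_1$. Replacing it by $q$, we obtain

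$$\mathbb E_N[D(1-f)]\le\tfrac14+q+\mathbb E_N[p\epsilon_1+q\epsilon_2]+2Nz-2\sqrt z\,\mathbb E_N[s_1s_2].\tag{3.2}$$

To bound the last term we introduce

$$u_+=\gamma_m\gamma_k,\qquad u_-=\frac{\gamma_m\gamma_k}{(m+\frac12)(k+\frac12)}.$$

They satisfy $\ell_iu_\pm(\ell-e_i)=(\ell_i\mp\frac12)u_\pm(\ell)$ whenever $\ell_i\ge1$. With $L$ copies the only exception is $k=0$, which has probability $h_{L+1}$ and $\tau_2=(L+2)/(L+1)$. Equations (2.2) and (2.3) therefore give

$$L\,\mathbb E_{L-1}u_\pm=(L\mp1)\,\mathbb E_Lu_\pm\pm\frac{L+2}{2(L+1)}\,u_\pm(L+1,0)\,h_{L+1}.$$

These recursions telescope in $\mathbb E_Lu_+/L$ and in $(L+1)\mathbb E_Lu_-$. Since $\lambda/L\to(q,p)$ in probability [15], Fatou's lemma bounds the lower limits of these quantities from below by $z^{1/2}$ and $z^{-1/2}$. It follows that

$$2\sqrt z\,\mathbb E_Nu_+\ge2Nz+qS_+,\qquad n\sqrt z\,\mathbb E_Nu_-\ge1-qS_-,\tag{3.3}$$

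where, with $a_L=\frac{L+2}{L+1}\gamma_{L+1}h_{L+1}$,

$$S_+=\frac{Nx}{\sqrt\pi}\sum_{L\ge n}\frac{a_L}{L(L-1)},\qquad S_-=\frac{x}{\sqrt\pi}\sum_{L\ge n}\frac{a_L}{L+\frac32}.$$

Suppose first that $N\le26$, so that $s_1s_2=u_+$. By (2.6) and $\gamma_0^2=1/\pi$, we have $0\le\epsilon_1\le1/(16N)$ and $0\le\epsilon_2\le0.0684$. As $S_+\ge0$, the right-hand side of (3.2) is at most

$$\frac14+q+\frac1{32N}+0.0684\,q\le\Big(\frac14+q\Big)\Big(1+\frac3{2N}\Big).$$

Since $D\ge N+\frac32$, this proves (1.2) for $N\le26$.

Now let $N\ge27$. Then $m\ge15$, so $\epsilon_1=0.16$ and $D\ge N+1.66$. We use $\delta_m\ge\tilde\delta_m$, $\delta_k\ge\tilde\delta_k$ for $k\ge5$, and $\tilde\delta_m\tilde\delta_k\ge u_++0.08\,n\,u_-$. Inserting (3.3) in (3.2) gives

$$\mathbb E_N[D(1-f)]\le\tfrac14+q-qY,$$

$$Y=S_+-0.16\,S_-+\sum_{k=0}^4k!\,P_k\,\big(c_{2k}+c_{2k+1}\,x\,\tilde\delta_{n-k}\big).\tag{3.4}$$

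The quantity $Y$ is a discrete version of $P_0(B+\Pi)$, which is nonnegative by (2.7). Appendix B bounds the difference and shows that $Y\ge-2.02/n$. Since $q\le0.8(\frac14+q)$, we conclude that

$$(N+1.66)(1-F_N)\le\Big(\frac14+q\Big)\Big(1+\frac{1.62}N\Big).$$

This completes the proof of (1.2), and hence of (1.3) for $d=R=2$.

### B. States in arbitrary dimension

We now expand the square in (2.5) and bound each term by an expectation for $N+1$ copies.

The cross terms require two inequalities, proved in Appendices C and D. We call a sequence $\psi_k\ge0$ *log-concave* if its support is a finite interval of nonnegative integers and $\psi_{k-1}\psi_{k+1}\le\psi_k^2$. Fix an integer $n$ and write $m=n-k$. Let $\psi$ be log-concave with $k<m$ on its support, and put

$$w_k=\frac{\psi_k\psi_{k-1}}{k!\,(m+1)!}.$$

If $\psi_0=0$ and $\psi_{k-1}\psi_{k+1}\le(1-k^{-2})(1-m^{-2})\psi_k^2$ on the support, then

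$$\sum_k\sqrt{(k+\tfrac14)(m+\tfrac14)}\;\frac{\psi_k^2}{k!\,m!}\ge\sum_kk(m+1)\,w_k.\tag{3.5}$$

Without these two extra conditions,

$$2\sum_k\delta_k\sqrt{m+\tfrac14}\;\frac{\psi_k^2}{k!\,m!}\ge\sum_k\big[(m+1)G_k-\tfrac{11}2\big]w_k.\tag{3.6}$$

Take $i<j\le R$. Fix $U$ and all entries of $\ell$ except $\ell_i=m$ and $\ell_j=k$, whose sum $n$ is then fixed. Let $\psi_k=V(\ell)(\theta_j/\theta_i)^k$ when $\ell$ comes from a partition, and $\psi_k=0$ otherwise. This sequence is log-concave, because $V$ is a product of positive affine functions of $k$ on its support.

By (2.1), there is a factor $A>0$, independent of $k$, such that

$$\theta_i\theta_j\,p_N(\ell,U)=A\,\frac{\psi_k^2}{k!\,m!},\qquad\frac{\tau_i(\ell')\tau_j(\ell')}{N+1}\,p_{N+1}(\ell',U)=A\,w_k,$$

where $\ell'=\ell+e_i$ and $k\ge1$ in the second relation. As the fixed entries vary, the terms with $w_k>0$ run exactly once through the outcomes $\ell'$ with $\ell'_j\tau_i\tau_j>0$.

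If $j<d$, the factors $k-\ell_d$ and $m-\ell_d$ of $V$ supply the extra conditions for (3.5). Summing and integrating, we get

$$(N+1)\,\mathbb E_N[s_is_j\theta_i\theta_j]\ge\mathbb E_{N+1}[\ell_i\tau_i\,\ell_j\tau_j].\tag{3.7}$$

If $j=d$, which happens only when $R=d$, (3.6) gives

$$2(N+1)\,\mathbb E_N[s_is_d\theta_i\theta_d]\ge\mathbb E_{N+1}\big[(2\ell_i\ell_d+\ell_i\eta_{\ell_d}-\tfrac{11}2)\,\tau_i\tau_d\big].\tag{3.8}$$

For the diagonal terms, (2.4) gives

$$(N+1)\,\mathbb E_N[(\ell_i+1)\theta_i^2]\ge\mathbb E_{N+1}[\ell_i^2\tau_i^2].\tag{3.9}$$

When $R=d$, we also subtract (2.4) from (2.3) with $\phi=\eta_{\ell_d}$ and use $\tau_d\ge1$. This yields

$$(N+1)\,\mathbb E_N[\eta_{\ell_d}(1-\theta_d^2)]\le\mathbb E_{N+1}\Big[\eta_{\ell_d}\tau_d\sum_{i<d}\ell_i\tau_i\Big].\tag{3.10}$$

Write $C=C_{d,R}$. We have $D=N+C+\frac14+\eta_{\ell_d}$, where $\eta_{\ell_d}=\eta_0=0$ if $R<d$. From (2.5) and $f\le1$,

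$$(N+C+\tfrac14)f\ge\sum_{i\le R}(\ell_i+1)\theta_i^2-\tfrac34+2\sum_{i<j\le R}s_is_j\theta_i\theta_j-\eta_{\ell_d}(1-\theta_d^2).$$

We take expectations and apply (3.7)–(3.10). The terms containing $\eta$ cancel. The main terms assemble into $(\sum_{i\le R}\ell_i\tau_i)^2/(N+1)$. This equals $N+1$ by (2.2), since $\ell_i\tau_i=0$ for $i>R$. For $R<d$ nothing else remains, and

$$1-F_N(\rho)\le\frac{C}{N+C+\frac14}.\tag{3.11}$$

For $R=d$ the terms with $\frac{11}2$ remain. Since $\sum_{i<d}\tau_i\tau_d=\tau_d(d-\tau_d)\le d^2/4$,

$$1-F_N(\rho)\le\frac{C+11d^2/[8(N+1)]}{N+C+\frac14}.\tag{3.12}$$

The right-hand side is at most $C/N$ provided $11d^2/8\le C(C+\frac14)$. This condition reads $22d\le(d-1)(4d^2-1)$ and holds for all $d\ge3$. Together with Sec. III A, this proves (1.3) in every case.

## IV. ASYMPTOTICS: OPTIMALITY OF THE COEFFICIENTS

The matching lower bound is the local Holevo bound. For completeness we derive it from the van Trees inequality [16], in the spirit of Refs. [3,6], allowing guesses of any rank.

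Let $\rho_0=\operatorname{diag}(p_1,\dots,p_d)$ have rank $R$ and nonincreasing eigenvalues. Let $X_0$ be the $d\times R$ matrix with diagonal entries $\sqrt{p_i}$, and let $D_1,\dots,D_{R-1}$ be orthonormal real diagonal matrices orthogonal to $X_0$. Consider

$$\rho=\frac{XX^\dagger}{\operatorname{tr}XX^\dagger},\qquad X=X_0+\sum_at_aD_a+\sum_{j\le R,\ i>j}z_{ij}|i\rangle\langle j|,$$

with $t_a$ real and $z_{ij}$ complex. To first order these coordinates equal the linear functionals $T_a(\rho)=\sum_{i\le R}(D_a)_{ii}\rho_{ii}/(2\sqrt{p_i})$ and $Z_{ij}(\rho)=\rho_{ij}/\sqrt{p_j}$.

Let $b^2=2(1-\sqrt f)$ and $\Delta=\sigma-\rho$. By Uhlmann's theorem and the Schwarz inequality, any Hermitian $H$ satisfies

$$|\operatorname{tr}H\Delta|\le b\big(\sqrt{\operatorname{tr}\rho H^2}+\sqrt{\operatorname{tr}\sigma H^2}\big).$$

Choose $H_{ij}=\Delta_{ij}/(p_i+p_j)$ if $\min(i,j)\le R$, and zero otherwise. Given $\varepsilon>0$, for $\rho$ and $\sigma$ close enough to $\rho_0$ we obtain

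$$1-f\ge(1-\varepsilon)\Big[\sum_aT_a(\Delta)^2+\sum_{j\le R,\ i>j}\frac{p_j}{p_i+p_j}|Z_{ij}(\Delta)|^2\Big].$$

Take a smooth prior of finite Fisher information with sufficiently small support around the origin. Replacing any guess outside the above neighbourhood by $\rho_0$ then reduces the loss.

The state $\rho^{\otimes N}$ is a marginal of the normalized vector $\Psi=|X\rangle^{\otimes N}$, and $\Psi$ is holomorphic in $z_{ij}$ before normalization. For any measurement, the Schwarz inequality bounds the information $\mathbb E|\partial_{z_{ij}}\log p|^2$ of the outcome density $p$ by $\|(\partial_{z_{ij}}\Psi)_\perp\|^2/\|\Psi\|^2\le N$. Here $\perp$ denotes the component orthogonal to $\Psi$. For $t_a$ the corresponding bound is $4N$.

We apply the van Trees inequality to each coordinate, using the Wirtinger derivative for $z_{ij}$, and let $\varepsilon\to0$. For every sequence of schemes and every neighbourhood $\mathcal O$ of $\rho_0$ among states of rank $R$, this gives

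$$\liminf_{N\to\infty}\ \sup_{\rho\in\mathcal O}N[1-F_N(\rho)]\ge\frac{R-1}4+\sum_{j\le R,\ i>j}\frac{p_j}{p_i+p_j}.\tag{4.1}$$

For $d=R=2$ the right-hand side is $(3+2r)/4$. Hence the coefficient in (1.2) cannot be lowered by a fixed amount on any open set of states. Letting all ratios $p_{j+1}/p_j$ tend to zero and using (1.3), we also find

$$\lim_{N\to\infty}N\inf_{\rm schemes}\ \sup_{\operatorname{rank}\rho\le R}[1-F_N(\rho)]=C_{d,R}.\tag{4.2}$$

The same limit holds for the Bures loss $b^2$ of Ref. [7]. Indeed, $n_\lambda\le\prod_i(N/\lambda_i)^{\lambda_i}$. The weighted arithmetic–geometric mean inequality and (2.5) then give

$$p_N\le d_\lambda\Big(\sum_i\theta_i\sqrt{\lambda_i/N}\Big)^{2N}\le d_\lambda(Df/N)^N.$$

So for our schemes the event $f<1-\varepsilon$ has exponentially small probability, uniformly in $\rho$, and $b^2=2(1-f)/(1+\sqrt f)$. In particular, the constant asked for in Ref. [7] is $5/4$.

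## V. CONCLUSIONS

The expression $1-(3+2r)/(4N)$, found in Ref. [3] as an asymptotic average, is a fidelity that can be guaranteed for each qubit state and each number of copies. The scheme needs no prior and no preliminary estimate. In higher dimensions, and for every bound on the rank, the optimal worst-case coefficient likewise holds for all $N$.

Two questions remain open. We do not know whether, for $d\ge3$, a single scheme attains the state-dependent coefficient (4.1) at all $N$. We have also not obtained a finite-$N$ version of the smaller coefficient found in Ref. [3] for equatorial states.

## APPENDIX A: PROPERTIES OF $\gamma_s$ AND $\delta_k$

The bounds on $\gamma_s$ are of a classical type. Let $\chi_s=\sqrt{s+1/4}/\gamma_s$, and let $U_s$ be the upper bound in (2.6). From $\gamma_{s+1}=\gamma_s(s+1)/(s+\frac12)$ and direct expansion,

$$\frac{\chi_{s+1}^2}{\chi_s^2}=1+\frac1{16(s+\frac14)(s+1)^2},\qquad(s+1)^2U_s-(s+\tfrac12)^2U_{s+1}=\frac9{32(4s+1)(4s+5)}.\tag{A1}$$

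Thus $\chi_s$ and $\gamma_s^2/U_s$ both increase under $s\to s+1$. Both tend to $1$, which proves the bounds. The inequality $\tilde\delta_k\le\delta_k$ then follows from

$$(k+0.41)(k+\tfrac12)^2-U_k(k+0.58)^2=\frac{0.0752k^2-0.3024k-0.1892}{32k+8}>0\qquad(k\ge5).$$

We turn to (2.7). The coefficients of $\Pi$, to eight decimals, are as follows.

| $k$ | $c_{2k}$ | $c_{2k+1}$ |
|---|---|---|
| 0 | $0.16$ | $-0.30891983$ |
| 1 | $-0.329761$ | $0.26088122$ |
| 2 | $0.08$ | $-0.05264973$ |
| 3 | $0.00099583$ | $-0.00055770$ |
| 4 | $-0.00228204$ | $0.00108307$ |

Put $\Phi=B+\Pi$, $a=1.2$ and $b=2.3$. We have $\Phi(0)=0$ and $y'=2xy-2/\sqrt\pi$. The values $y(a)=0.37853742$ and $y(b)=0.22674156$ give, to the digits shown,

$$\Phi(a)=1.742\times10^{-4},\quad\Phi'(a)=-6.681\times10^{-3},\quad\Phi(b)=0.0105,\quad\Phi'(b)=0.0244 .$$

With $\Omega(x)=x(x-a)^2(x-b)^2$, Hermite interpolation gives

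$$\frac{\Phi(x)}{\Omega(x)}=\frac{A_0}{(x-a)^2}+\frac{A_1}{x-a}+\frac{B_0}{(x-b)^2}+\frac{B_1}{x-b}+\Phi[0,a,a,b,b,x],$$

where the last term is a divided difference. The values above imply

$$A_0>1.19\times10^{-4},\quad|A_1|<4.5\times10^{-3},\quad B_0>3.7\times10^{-3},\quad|B_1|<10^{-3}.$$

The four fractions therefore sum to at least $-A_1^2/(4A_0)-B_1^2/(4B_0)>-0.043$.

The divided difference of $\Pi$ is its polynomial quotient by $\Omega$. With rounded coefficients it is

$$0.0758+0.0488x+0.0173x^2+0.0053x^3+0.0011x^4,$$

which exceeds $0.075$ for $x\ge0$. For $B$, we start from $y(x)=\frac2{\sqrt\pi}\int_0^\infty e^{-s^2-2sx}ds$ and $B=0.84y-\frac12y''$. These give

$$B^{(5)}(x)=\frac{64}{\sqrt\pi}\int_0^\infty s^5(2s^2-0.84)e^{-s^2-2sx}ds\ge-\frac{64}{\sqrt\pi}\,\frac{0.42^4}{12}>-0.1 .$$

So the divided difference of $B$ exceeds $-0.1/5!>-0.001$. Altogether $\Phi\ge0.03\,\Omega\ge0$, which is (2.7).

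## APPENDIX B: THE REMAINDER IN THE QUBIT CASE

Here $n=N+1\ge28$ and $0<x\le1$. Put $\nu=n+\frac12$ and $\xi=x\sqrt\nu$. We use the representations

$$y(\xi)=\frac x{\sqrt\pi}\int_0^\infty\frac{e^{-x^2u}\,du}{(\nu+u)^{1/2}},\qquad-\xi y'(\xi)=\frac{x\nu}{\sqrt\pi}\int_0^\infty\frac{e^{-x^2u}\,du}{(\nu+u)^{3/2}}.$$

Since $y$ is a probability mixture of decaying exponentials, $y\le1$ and $-\xi y'\le1/e$. Also $P_0=h_n$ and $h_{n+i}=q^ih_n+p^nh_i$.

In $S_+$ we use $a_L/[L(L-1)]\ge L^{-3/2}q^{L+1-n}P_0$ and $q\ge e^{-x^2}$. Comparison with the integral gives

$$S_+\ge\frac N\nu\, e^{-x^2}P_0\,[-\xi y'(\xi)].$$

In $S_-$ we use $\gamma_{L+1}^2\le L+\frac32$ and $\sum_{i\ge1}h_i=1/(pq)$. This gives

$$S_-\le\Big(1+\frac1n\Big)\frac{xP_0}{\sqrt\pi}\int_0^\infty\frac{q^u\,du}{(\nu+u)^{1/2}}+2^{-N}\le\Big(1+\frac1n\Big)\Big(1+\frac{x^2}2\Big)P_0\,y(\xi)+2^{-N}.$$

The last step rescales $u$ by the factor $x^2/\log(1+x^2)\in[1,1+x^2/2]$. Combining the two bounds,

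$$S_+-0.16\,S_-\ge P_0\Big[B(\xi)-\frac{0.72+0.46\,\xi^2}n\Big]-2^{-N}.\tag{B1}$$

By (3.1), the coefficient of $c_j$ in (3.4) is $P_0\xi^j\alpha_j\kappa_k$, where $k=\lfloor j/2\rfloor$, $g=n-2k$ and

$$\alpha_{2k}=\frac gn\prod_{i=0}^{k-1}\frac{n-i}\nu,\qquad\alpha_{2k+1}=\alpha_{2k}\frac{\tilde\delta_{n-k}}{\sqrt\nu},\qquad\kappa_k=\frac{\sum_{i=0}^{g-1}x^{2i}}{\sum_{i=0}^{n-1}x^{2i}}\in\Big[\frac gn,1\Big].$$

All $\alpha_j\le1$ and $\alpha_0=\kappa_0=1$. Hence only the positive coefficients $c_3,c_4,c_6,c_9$ can make this sum smaller than $P_0\Pi(\xi)$. For these we use $1-\alpha_j\kappa_k\le(1-\alpha_j)+(1-\kappa_k)$.

From (2.6) and $\sqrt{1-u}\ge1-0.55u$ on $[0,0.3]$,

$$n(1-\alpha_{2k})\le2k+\tfrac12k^2,\qquad n(1-\alpha_{2k+1})\le2k+\tfrac12k^2+0.55(k+\tfrac14).$$

Moreover $P_0(1-\kappa_k)\le2k\,q^Nx^{2g}\le8\cdot2^{-N}$, because $2g\ge N$ and $qx\le\frac12$. The $\kappa_k$ therefore cost at most $8\cdot2^{-N}\sum_{j=3,4,6,9}c_j\nu^{j/2}<0.01/n$. This is checked at $n=28$, and $n$ times the left-hand side decreases from there on. With (B1) and (2.7) we get

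$$nY\ge-P_0\big(0.72+0.46\xi^2+0.84\xi^3+0.48\xi^4+0.011\xi^6+0.02\xi^9\big)-0.02 .\tag{B2}$$

On the other hand, $P_k\ge P_0\,\alpha_{2k}(g/n)\,\xi^{2k}/k!$, and $\alpha_{2k}g/n$ increases with $n$. Evaluating it at $n=28$ and summing over $k\le5$ gives

$$1\ge P_0\big(1+0.84\xi^2+0.34\xi^4+0.08\xi^6+0.015\xi^8+0.002\xi^{10}\big).\tag{B3}$$

Since $0.84\xi^3\le\xi^2+0.18\xi^4$ and $0.02\xi^9\le0.025\xi^8+0.004\xi^{10}$, the polynomial in (B2) is at most twice that in (B3). Hence $nY\ge-2.02$.

## APPENDIX C: CROSS TERMS WITHOUT THE LAST ROW

We prove (3.5). Let $\omega_k=\sqrt2\,\gamma_{k/2}$, so that $\omega_k\omega_{k-1}=k$. Put $v_k=\psi_k\sqrt{\omega_k\omega_m/(k!\,m!)}$ on the support of $\psi$, and $v_k=0$ elsewhere. Then

$$v_kv_{k-1}=k(m+1)w_k,\qquad v_{k-1}v_{k+1}=\frac{km}{\omega_k\omega_m}\,\frac{\psi_{k-1}\psi_{k+1}}{k!\,m!}.$$

Expanding $\sum_k(v_{k-1}-2v_k+v_{k+1})^2\ge0$ gives

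$$\sum_kv_kv_{k-1}\le\sum_k\big(\tfrac34v_k^2+\tfrac14v_{k-1}v_{k+1}\big).$$

By the hypothesis on $\psi$ and the Schwarz inequality, the $k$th term on the right is at most $\sqrt{\phi_k\phi_m}\,\psi_k^2/(k!\,m!)$, where

$$\phi_k=\frac34\omega_k^2+\frac{(k-1/k)^2}{4\omega_k^2}.$$

Finally, for $k\ge1$, (2.6) gives

$$\phi_k\le\frac34\Big(k+\frac12+\frac1{8k+4}\Big)+\frac{k^2-1}{4k+2}=k+\frac14-\frac3{32k+16}<k+\frac14 .$$

## APPENDIX D: CROSS TERMS WITH THE LAST ROW

### 1. From geometric to log-concave sequences

The following reduction is in the spirit of discrete localization [17]. Let $O_k,E_k\ge0$, with $O_0>0$ and $E_0=0$. Define

$$t_k(x)=O_kx^{2k+1}-\tfrac12E_kx^{2k}-\tfrac12E_{k+1}x^{2k+2},\qquad T_a(x)=\sum_{k<a}t_k(x).$$

Assume the following sign condition.

(S) There are no $x>0$ and $a<b$ with $T_a(x)>0>T_b(x)$.

We claim that every log-concave $\psi$ whose support ends at an index $K$ with $E_{K+1}>0$ satisfies

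$$\sum_kO_k\psi_k^2\ge\sum_kE_k\psi_k\psi_{k-1}.\tag{D1}$$

The case $K=0$ is trivial. Otherwise write $\psi_k=x^k\varphi_k$. Since $2\varphi_k\varphi_{k-1}\le\varphi_k^2+\varphi_{k-1}^2$, the difference of the two sides of (D1), multiplied by $x$, is at least

$$\sum_kt_k\varphi_k^2=\sum_{a=1}^{K+1}T_a(x)\,(\varphi_{a-1}^2-\varphi_a^2).$$

Let $x_a=\psi_a/\psi_{a-1}$, taken as $\infty$ if $\psi_{a-1}=0$. These numbers are nonincreasing, and each bracket either vanishes or has the sign of $x-x_a$. Consider the open subsets of $(0,\infty)$

$$\mathcal A=\bigcup_a\{x:\ T_a(x)>0,\ x<x_a\},\qquad\mathcal B=\bigcup_b\{x:\ T_b(x)<0,\ x>x_b\}.$$

They are disjoint by (S), since $x_b<x_a$ forces $a<b$. Small $x$ lie in $\mathcal A$, with $a=1$, and large $x$ lie in $\mathcal B$, with $b=K+1$. By connectedness some $x$ lies in neither. For that $x$ every term of the sum is nonnegative, which proves (D1).

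When $\sum_kt_k(x)\ge0$, a failure of (S) at $x$ requires indices $i<a\le j<b\le l$ with $t_i>0$, $t_j<0$ and $t_l>0$. We use this to check (S) in two cases.

### 2. Two applications

First, for every log-concave $\psi$,

$$\sum_k\frac{2\delta_k}{k!}\psi_k^2\ge\sum_k\frac{G_k}{k!}\psi_k\psi_{k-1}.\tag{D2}$$

The series $y(x)=\sum_j(-x)^j/\Gamma(j/2+1)$ gives $B(x)=\sum_k(2\tilde\delta_kx-2k-0.16)x^{2k}/k!$. Hence $\sum_kt_k\ge B+\Pi\ge0$ by (2.6) and (2.7). Here

$$t_k=-\frac{x^{2k}}{2\,k!}\,Q_k(x),\qquad Q_k(x)=\frac{G_{k+1}}{k+1}x^2-4\delta_kx+G_k .$$

The roots $x_k^\pm$ of $Q_k$, to two decimals, begin as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_k^-$ | 0 | 0.62 | 1.03 | 1.32 | 1.55 | 1.79 |
| $x_k^+$ | 0.80 | 2.02 | 1.90 | 2.28 | 2.61 | 2.80 |

For $k\ge5$ they are

$$x_k^\pm=\frac{2\delta_k\pm\sqrt{1+0.2944/(k+1)}}{2+0.16/(k+1)},$$

and both increase with $k$. The sign pattern $+,-,+$ at $i<j<l$ requires $x_j^+<x<x_i^+$. This forces $i=1$, $j=a=2$ and $1.89<x<2.03$. There $Q_0>5$ and $Q_1>-1$, so $T_2=-\frac12(Q_0+x^2Q_1)<0$. Thus (S) holds, and (D2) follows.

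Second, for log-concave $\psi$ supported in $k<n$, and $m=n-k$,

$$\sum_k\frac{\gamma_k\gamma_m}{k!\,m!}\psi_k^2\ge\sum_k\frac{k}{k!\,m!}\psi_k\psi_{k-1}.\tag{D3}$$

For $0\le k\le n$, $t_k$ now has the sign of $2\gamma_k\gamma_mx-k-mx^2$. This is concave in $k$, because

$$\frac{\gamma_{k+1}\gamma_{m-1}+\gamma_{k-1}\gamma_{m+1}}{\gamma_k\gamma_m}=\Big(1+\frac1{2k+1}\Big)\Big(1-\frac1{2m}\Big)+\Big(1-\frac1{2k}\Big)\Big(1+\frac1{2m+1}\Big)<2 .$$

So the pattern $+,-,+$ cannot occur. The condition $\sum_kt_k\ge0$ says that $M_n\ge n\sqrt{pq}$, where $M_n$ is the mean of $\gamma_k\gamma_{n-k}$ for a binomial variable with $n$ trials and odds $p/q=x^2$, $p+q=1$. Deleting a random trial and using $k\gamma_{k-1}=(k-\frac12)\gamma_k$ for $k\ge1$ gives $LM_{L-1}\ge(L-1)M_L$. Hence $M_n/n$ decreases to its limit $\sqrt{pq}$, as required.

### 3. Proof of Eq. (3.6)

Define $W_{2k+1}=\gamma_m\psi_k^2/m!$ and $W_{2k}=\psi_k\psi_{k-1}/m!$. The sequence $W_j$ is log-concave, being the product of $1/\Gamma(n+1-j/2)$ and the sequence $\dots,\psi_{k-1}^2,\psi_{k-1}\psi_k,\psi_k^2,\dots$. We first show that

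$$\Sigma:=\sum_k\frac{2\delta_kW_{2k+1}-G_kW_{2k}}{k!}\ge-5.1\sum_kw_k .\tag{D4}$$

Suppose that $W_{j+1}\ge3.5\,W_j$ for all $j\le8$. Apply (D3) to $\psi$, and again, with $n+1$ in place of $n$, to $\psi$ shifted one step to the right. Adding the results with weights $2$ and $0.16$ gives

$$\sum_k\frac{2\tilde\delta_kW_{2k+1}-(2k+0.16)W_{2k}}{k!}\ge0 .$$

By (2.6) it follows that $\Sigma\ge\sum_{j\le9}c_jW_j$. For $J=9,8,\dots,0$, the numbers $\sum_{j\ge J}c_j3.5^{\,j-J}$ round to

$$0.0011,\ \ 0.0015,\ \ 0.0047,\ \ 0.018,\ \ 0.0087,\ \ 0.11,\ \ 0.65,\ \ 1.9,\ \ 6.5,\ \ 23.$$

They are all positive and $W_j/3.5^j$ is nondecreasing for $j\le9$. Summation by parts gives $\Sigma\ge0$.

In the remaining case, log-concavity gives $W_{j+1}\le3.5\,W_j$ for all $j\ge8$. Whenever $w_k>0$ we have $m>k\ge1$, and so

$$\sqrt{W_{2k-1}W_{2k+1}}=\frac{\gamma_m}{\sqrt{m+1/2}}\,W_{2k}\ge\Big(1-\frac1{6(m+1)}\Big)W_{2k}.$$

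Applying (D2) to the sequence $\sqrt{W_{2k+1}}$ therefore yields $\Sigma\ge-\frac16\sum_kG_kw_k$. For $k\ge5$ with $w_k>0$ we have $m\ge6$, so

$$k\,w_k\le3.5^2\,\frac{m+2}{m+1}\,w_{k-1}\le14\,w_{k-1}.$$

Thus $w_kk!/14^k$ is nonincreasing for $k\ge4$. The mean of $k$ under the weights $w_k$ is then at most that of a Poisson variable of parameter $14$ conditioned to be at least $4$, which is less than $15$. Since $G_k\le2k+\frac12$ and $30.5/6<5.1$, (D4) holds in this case too.

Finally, we apply (D4) to $\psi_k\sqrt{\chi_m}$, which is log-concave by (A1). This replaces $\gamma_m$ by $\sqrt{m+1/4}$ and multiplies $w_k$ by $\sqrt{\chi_m\chi_{m+1}}$. By (2.6) that factor lies in $[1-1/(64m^2),1]$. Since $(m+1)G_k\le3m^2$ whenever $w_k>0$, the constant $5.1$ increases by less than $0.05$. This proves (3.6).
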